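# When Second Derivatives of Representative Functions Compute the Normal Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eberhard and Borwein stated two formulas for a maximal monotone operator at a point of strong proto-differentiability. One identifies the second epi-derivatives of the Fitzpatrick and Penot functions, and the other recovers the normal cone to the graph from them. Both fail for the subdifferential of the Euclidean norm in the plane. We replace them with three results. In a reflexive Banach space, under an interiority condition, the normal cone formula holds with no differentiability assumption. We determine exactly which strong proto-derivatives force each formula. Finally, for the subdifferential of any proper closed convex function on $\mathbf R^n$, at Lebesgue almost every point of its domain, the normal cone formula returns precisely the vectors normal to the graph along the whole face through that point. Hence both formulas hold almost everywhere for strictly convex functions, although they can fail everywhere for a strictly monotone polynomial map.

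*Mathematics Subject Classification:* 47H05, 49J52, 49J53, 26B25.
*Keywords:* maximal monotone operator, Fitzpatrick function, epi-derivative, normal cone.

## 1 Introduction

The graph $M$ of a maximal monotone operator on a reflexive space is usually not convex. It is nevertheless encoded by two convex functions, the Fitzpatrick function $\mathcal F_M$ [8] and its conjugate, the Penot function $\mathcal P_M$ [11]. Eberhard and Borwein [7] proposed to obtain the tangent and normal cones to $M$ by differentiating these functions twice. Their main result (Theorems 22 and 36 of [7]) assumes that $M$ is strongly proto-differentiable at $z\in M$, with tangent cone $K$, and concludes that

$$\mathcal F''=\mathcal F_K,\qquad \mathcal P''=\mathcal P_K, \tag{1}$$

$$K^\circ=\partial\mathcal P''(0)=\{v\mid \mathcal F''(v)\le0\}. \tag{2}$$

They describe the hypothesis as restrictive and express a preference for Mosco convergence.

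In fact (1) and (2) are false as stated, even for smooth operators on $\mathbf R^2$ (Examples 2 and 3). After magnification at $z$, points of $M$ that escape to infinity can still contribute to $\mathcal F''$. An improvement must therefore also say when the formulas are true. We prove the following.

First, we introduce an interiority condition, called solidity. Under it, (2) holds for the Fréchet normal cone and one-sided epi-derivatives, with no proto-differentiability at all. Under the same condition, (1) holds at points of Mosco proto-differentiability, and strong proto-differentiability is equivalent to strong twice epi-differentiability of either function (Theorem 12).

Second, a maximal monotone cone $K$ forces (1), in the Mosco sense, for all operators with strong proto-derivative $K$ if and only if

$$\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset\quad\text{or}\quad\mathcal F_K=\mathcal P_K .$$

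There is a similar exact criterion for (2) (Theorem 16).

Our principal result covers degenerate points, where the tangent cone cannot decide the question. Let $M=\operatorname{Graph}\partial f$, with $f$ any proper closed convex function on $\mathbf R^n$, and let $Q(x)$ be the relatively open face of $f$ through $x$. For Lebesgue almost every $x\in\operatorname{int}\operatorname{dom}f$, the upper and lower epi-derivatives at $(x,\nabla f(x))$ satisfy

$$\{v\mid\mathcal F''_+(v)\le0\}=\partial\mathcal P''_-(0)=\bigcap_{y\in Q(x)}T_M(y,\nabla f(x))^\circ$$

(Theorem 21). It follows that, at almost every $x$, each of (1) and (2) holds if and only if the Hessian of $f$ exists and is constant on $Q(x)$.

Apart from [7], the closest earlier work concerns limits of operators. Penot and Zălinescu [12] characterise Attouch–Wets convergence of maximal monotone operators through a coercive modification of $\mathcal P_M$. García and Lassonde [9] deduce convergence of operators from convergence of representative functions, with a converse for convex graphs. Proto-differentiability has been characterised through the potential for subdifferentials [6], and through the resolvent in Hilbert space [1, 18]. These results do not identify the second derivatives of $\mathcal F_M$ for a nonconvex graph. Operators with $\mathcal F_M=\mathcal P_M$ are studied in [2]. In Sections 5 and 6 we borrow the normalisation of sections and the engulfing argument from Monge–Ampère theory [5], but need no doubling hypothesis.

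## 2 Difference Quotients of Representative Functions

Throughout, $X$ is a real reflexive Banach space and $E=X\times X^*$, with $|(x,x^*)|^2=\|x\|^2+\|x^*\|^2$. Closed unit balls are denoted by $\mathbb B$. Put

$$[(x,x^*),(y,y^*)]=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad q(u)=\tfrac12[u,u].$$

This form identifies $E$ isometrically with its dual, and conjugates, subdifferentials and polars on $E$ refer to it. We have $|q(u)|\le\frac12|u|^2$. A set $A$ is monotone when $q(a-b)\ge0$ for all $a,b\in A$. Set

$$\mathcal F_A=(q+\delta_A)^*,\qquad \mathcal P_A=\mathcal F_A^*,\qquad \mathcal F_A^R=\mathcal F_{A\cap R\mathbb B}.$$

If $A$ is maximal monotone, then $q\le\mathcal F_A\le\mathcal P_A$, and each function equals $q$ exactly on $A$ [8, 11]. The function $\mathcal P_A$ is the closed convex hull of $q+\delta_A$, so $\operatorname{dom}\mathcal P_A\subseteq\overline{\operatorname{co}}A$. If $0\in A$, then $\mathcal F_A^R\ge0$, and $q\ge0$ on $A$. For $A=\operatorname{Graph}\partial f$ we have

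$$\mathcal F_A(x,x^*)\le f(x)+f^*(x^*)\le\mathcal P_A(x,x^*). \tag{3}$$

Sets $A_k$ converge *boundedly* (in the Attouch–Wets sense) to a closed set $A$ if, for all $R,\eta>0$, eventually

$$A_k\cap R\mathbb B\subseteq A+\eta\mathbb B\quad\text{and}\quad A\cap R\mathbb B\subseteq A_k+\eta\mathbb B.$$

They converge in the *Mosco* sense if each point of $A$ is a norm limit of points $a_k\in A_k$, and all weak subsequential limits of points $a_k\in A_k$ lie in $A$. Functions converge when their epigraphs do.

We use the following standard facts. For proper closed convex functions, bounded convergence implies Mosco convergence, and conjugation preserves each of them [3]. In finite dimensions:

- both notions agree with Kuratowski–Painlevé convergence, and every sequence of closed sets containing $0$ has a convergent subsequence;
- epi-convergent convex functions with a proper limit converge locally uniformly in the interior of its domain;
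- proper closed convex functions with minimum value $0$ at the origin epi-converge if and only if the graphs of their subdifferentials converge, and the limits correspond (Attouch's theorem).

See [13, Theorems 4.10, 4.18, 7.17 and 12.35].

Fix a maximal monotone set $M$ and $z\in M$, and put $M_t=(M-z)/t$. As observed in [7], the functions $\mathcal F_t:=\mathcal F_{M_t}$ and $\mathcal P_t:=\mathcal P_{M_t}$ are second order difference quotients:

$$\mathcal F_t(v)=t^{-2}\{\mathcal F_M(z+tv)-\mathcal F_M(z)-t[z,v]\},$$

and likewise for $\mathcal P_t$. The first identity follows from $\mathcal F_M(w)=q(w)-\inf_{a\in M}q(w-a)$, and the second by conjugation.

Let $T_M(z)$ be the contingent cone, that is, the set of norm limits of points $a_k\in M_{t_k}$ with $t_k\downarrow0$. The Fréchet normal cone is

$$\hat N_M(z)=\{v\mid [v,a-z]\le o(|a-z|)\text{ for }a\in M\}.$$

**Definition 1** *The set $M$ is strongly (respectively Mosco) proto-differentiable at $z$ if $M_t$ converges boundedly (respectively in the Mosco sense) as $t\downarrow0$. The limit is then $T_M(z)$. In all cases put*

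$$\mathcal F''_+(v)=\sup_{\varepsilon>0}\limsup_{t\downarrow0}\inf_{v+\varepsilon\mathbb B}\mathcal F_t,\qquad \mathcal F''_-(v)=\inf\{\liminf_k\mathcal F_{t_k}(v_k)\mid t_k\downarrow0,\ v_k\rightharpoonup v\},$$

*and define $\mathcal P''_\pm$ in the same way.*

We study (1) and (2) in the following forms.

**(D)** $\mathcal F_t\to\mathcal F_{T_M(z)}$ and $\mathcal P_t\to\mathcal P_{T_M(z)}$ in the Mosco sense.

**(N)** $\hat N_M(z)=\partial\mathcal P''_-(0)=\{v\mid\mathcal F''_+(v)\le0\}$.

The two halves of (D) are equivalent by conjugation.

**Example 2** Let $M=\operatorname{Graph}\partial\|\cdot\|$ on the Euclidean plane, so that $\mathcal F_M(x,x^*)=\|x\|+\delta_{\mathbb B}(x^*)$. Take $z=(e_2,e_2)$. The operator is smooth near $e_2$, with $K=T_M(z)=\{(v,v^*)\mid v^*=(v_1,0)\}$. Here

$$\mathcal F_t(v,v^*)=t^{-2}(\|e_2+tv\|-1-tv_2)-v_2^*/t$$

when $-v_2^*/t\ge\frac12\|v^*\|^2$, and $\mathcal F_t=+\infty$ otherwise. The epi-limit exists and is

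$$\mathcal F''(v,v^*)=\tfrac12v_1^2+\tfrac12(v_1^*)^2+\delta_{\{0\}}(v_2^*),$$

whereas $\mathcal F_K(v,v^*)=\frac14(v_1+v_1^*)^2+\delta_{\{0\}}(v_2^*)$. Moreover $\{\mathcal F''\le0\}$ is a line, while $K^\circ$ is a plane. So (1) and (2) both fail.

**Example 3** Let $T(x,y)=(x+y^2,\,y^3/3)$. For points $a,a'$ of its graph,

$$q(a-a')=\big(x-x'+\tfrac12(y^2-y'^2)\big)^2+\tfrac1{12}(y-y')^4,$$

so $T$ is strictly and maximally monotone. Let $z$ and $a_\pm$ be the points of the graph over $(x,y)$ and $(x\mp sy,\,y\pm s)$. Then $q(a_\pm-z)=s^4/3$, and the midpoint of $a_+$ and $a_-$ is $z+s^2u$ with $u=((0,0),(1,y))$. Hence $\mathcal P_t(u)\le1/3$ for all $t>0$. Since $u$ is not in the subspace $K=T_M(z)$, we have $\mathcal P_K(u)=+\infty$, and some $v\in K^\circ$ has $[v,u]=1$. Thus (D) and (N) fail at every point of the graph.

Formula (18) of [7] is obtained by exchanging a limit with a supremal convolution, and these examples contradict it. The identity $K^\circ=\{\mathcal F_K\le0\}$ of [7], which concerns the cone alone, is correct: it follows by homogeneity from $q\ge0$ on $K$.

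The next two lemmas are essentially known. The first can be deduced from the theory of self-conjugate representatives [4, 11, 16]. We prove it by the duality argument of [15].

**Lemma 4** *Suppose $\varphi:E\to(-\infty,+\infty]$ is proper and $[a,b]\le\varphi(a)+\varphi(b)$ for all $a,b$. Then $\mathcal F_A\le\varphi$ for some maximal monotone set $A$.*

**Proof.** By Zorn's lemma choose $A$ maximal among the monotone subsets of $\{\varphi^*\le q\}$. Then $\mathcal F_A\le\varphi$, and $\psi=\min(\varphi,q+\delta_A)$ also satisfies the hypothesis. For convex combinations,

$$q\Big(\sum\lambda_ia_i\Big)=\tfrac12\sum\lambda_i\lambda_j[a_i,a_j]\le\sum\lambda_i\psi(a_i),$$

so $\operatorname{co}\psi\ge q$.

Fix $w$ and put $k(a)=\frac12|a-w|^2-[a,w]+q(w)$. Then $\operatorname{co}\psi+k\ge0$, and Fenchel duality gives $m$ with $\psi^*(m)+k^*(-m)\le0$. This reads

$$\{\psi^*(m)-q(m)\}+\{q(w-m)+\tfrac12|w-m|^2\}\le0.$$

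The second bracket is nonnegative, so $\psi^*(m)\le q(m)$, and the choice of $A$ gives $m\in A$. Then $\psi^*(m)\ge q(m)$, so the second bracket vanishes. If $w$ is monotonically related to $A$, it follows that $w=m\in A$. ■

Part 1 below is Simons' form of the Minty–Rockafellar theorem [14]. For part 2 compare [17], and for part 4 see [10, 12].

**Lemma 5** *Let $A\ni0$ be maximal monotone and $w\in E$.*

1. *There is $a\in A$ with $q(w-a)=-\frac12|w-a|^2$ and $|a|\le4|w|$.*
2. *$\mathcal F_A(w)-q(w)\ge\frac12d(w,A)^2$.*
3. *If $B$ is monotone and $A\cap4R\mathbb B\subseteq B+\eta\mathbb B$, then $B\cap R\mathbb B\subseteq A+3\eta\mathbb B$.*
4. *A bounded limit of maximal monotone sets containing $0$ is maximal monotone.*

**Proof.** The preceding proof with $\varphi=q+\delta_A$ gives the equality in part 1, and hence part 2. Put $r=|w-a|$. From $0\le q(a)\le-\frac12r^2+r|w|+\frac12|w|^2$ we get $r\le3|w|$, which completes part 1.

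If $w\in B\cap R\mathbb B$, choose $a'\in B$ with $|a-a'|\le\eta$. Then $0\le q(w-a')\le-\frac12r^2+r\eta+\frac12\eta^2$, so $r\le3\eta$. For part 4, the limit is monotone, and we apply part 3 to the terms of the sequence, with $B$ any monotone extension of the limit. ■

The part of $\mathcal F''$ that comes from points at bounded distance is

$$\mathcal G(v):=\sup_{R>0}\limsup_{t\downarrow0}\mathcal F^R_{M_t}(v).$$

**Proposition 6** *Let $K=T_M(z)$.*

1. *We have $\mathcal G\le(\mathcal P''_-)^*\le\mathcal F''_+$ and*
$$\{\mathcal F''_+\le0\}\subseteq\partial\mathcal P''_-(0)=\{(\mathcal P''_-)^*\le0\}\subseteq\{\mathcal G\le0\}=\hat N_M(z).$$
2. *If $\dim X<\infty$, then $\mathcal G=\mathcal F_K$ and $(\mathcal P''_-)^*=\mathcal F''_+$.*
3. *If $M$ is strongly or Mosco proto-differentiable at $z$, then $\mathcal G=\mathcal F_K$, and all four functions $\mathcal F''_\pm,\mathcal P''_\pm$ lie between $\mathcal F_K$ and $\mathcal P_K$.*

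*In particular, $\hat N_M(z)=K^\circ$ in cases 2 and 3.*

**Proof.** By reflexivity, $\mathcal G(v)$ is the supremum of the limits of $[v,a_k]-q(a_k)$ over $t_k\downarrow0$ and weakly convergent $a_k\in M_{t_k}$.

1. The first inequality follows from $\mathcal P_{t_k}(a_k)=q(a_k)$, and the second from the Fenchel inequality. The description of $\partial\mathcal P''_-(0)$ holds because $\mathcal P''_-(0)=0$. If $v\in\hat N_M(z)$, then $\limsup[v,a_k]\le0$ for the sequences above, so $\mathcal G(v)\le0$. Conversely, suppose $\mathcal G(v)\le0$ and $z+r_kd_k\in M$, with $|d_k|=1$ and $r_k\downarrow0$. Taking $t_k=r_k/\rho$ gives $\limsup[v,d_k]\le\rho/2$ for every $\rho>0$.

2. The first equality is immediate. Any sequence $t_k\downarrow0$ has a subsequence along which $\mathcal P_{t_k}$ epi-converges, to some $h\ge\mathcal P''_-$. Along it $\mathcal F_{t_k}\to h^*\le(\mathcal P''_-)^*$. Hence $\mathcal F''_+\le(\mathcal P''_-)^*$.

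3. Every point of $K$ is a norm limit of points of $M_t$. This gives $\mathcal F_K\le\mathcal G$ and $\mathcal F_K\le\mathcal F''_-$. It also shows that the closed convex function $\mathcal P''_+$ is at most $q$ on $K$, so $\mathcal P''_+\le\mathcal P_K$.

It remains to prove $\mathcal G\le\mathcal F_K$. In the strong case this follows from $d(a_k,K)\to0$. In the Mosco case $a_k\rightharpoonup a\in K$. Choose $a_k'\in M_{t_k}$ with $a_k'\to a$. Then $q(a_k)\ge[a_k,a_k']-q(a_k')\to q(a)$, which suffices. ■

## 3 The Derived Fitzpatrick Function without Proto-Differentiability

**Definition 7** *Let $C\ge1$. A maximal monotone set $A\ni0$ is $C$-solid if $\mathcal F_A\le C$ on a ball $v+C^{-1}\mathbb B$ with $|v|\le C$. We call $M$ solid at $z$ if, for some $C$, the set $M_t$ is $C$-solid for all small $t$.*

A closed convex function on $E$ is continuous in the interior of its domain. So $A$ is $C$-solid for some $C$ exactly when $\operatorname{int}\operatorname{dom}\mathcal F_A\ne\emptyset$. The following estimate controls distant points of a graph by nearby ones.

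**Lemma 8** *Let $A$ and $B$ be maximal monotone sets containing $0$. Let $\delta,\eta\ge0$, $\rho>0$ and $R\ge4(|v|+\rho)$. Suppose $\mathcal F_A^R\le C$ on $v+\delta\mathbb B$ and $A\cap R\mathbb B\subseteq B+\eta\mathbb B$. Then, with $C_1=C+\frac12(|v|+\delta)^2$,*

$$[v,b]-q(b)\le\Big(\frac{C_1}\rho+\eta-\delta\Big)|b|+\frac12(R+\eta)^2\qquad(b\in B).$$

**Proof.** Let $b\ne0$ and $d=b/|b|$, so that $q(d)\ge0$. Apply Lemma 5(1) to $w=v+\rho d$ to obtain $a\in A\cap R\mathbb B$, and put $r=|w-a|$. The bound on $\mathcal F_A^R$ gives $q(v-a)\ge q(v)+\delta|a|-C$. Also $|a|\ge\rho-|v|-r$. Expanding $q(w-a)=-r^2/2$, we find

$$\rho[d,a-v]=q(v-a)+\rho^2q(d)+\tfrac12r^2\ge q(v)-C+\delta(\rho-|v|-r)+\tfrac12r^2\ge\delta\rho-C_1.$$

Choose $a'\in B$ with $|a'-a|\le\eta$. By monotonicity,

$$q(b)\ge[b,a']-q(a')\ge|b|([d,a]-\eta)-\tfrac12(R+\eta)^2.$$

The two estimates give the result. ■

**Lemma 9** *Fix $C\ge1$.*

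1. *There are $R,\eta,C'>0$ such that, whenever $A$ is $C$-solid, every maximal monotone $B\ni0$ with $A\cap R\mathbb B\subseteq B+\eta\mathbb B$ is $C'$-solid.*
2. *Given $r,\varepsilon>0$, there is $R$ with the following property. If $A$ is $C$-solid, $|u|\le r$ and $\mathcal F_A^R(u)\le r$, then $\mathcal F_A(u')\le\mathcal F_A^R(u)+\varepsilon$ for some $u'\in u+\varepsilon\mathbb B$.*

**Proof.** Let $v$ be as in Definition 7.

1. Use Lemma 8 with $\delta=1/C$, $\eta=\delta/4$ and $C_1/\rho\le\delta/4$. The numbers $\rho$ and $R$ can be chosen in terms of $C$ alone. We obtain $\mathcal F_B\le\frac12(R+\eta)^2$ on $v+\frac\delta2\mathbb B$.

2. Choose $\theta\in(0,1)$ with $\theta(r+C)\le\varepsilon$, and $\rho$ with $(r+r^2/2)/\rho\le\theta/(2C)$. Put $R_0=4(r+\rho)$ and $R=\max\{R_0,\,C(R_0^2+2C)/\theta\}$. For $b\in A$, Lemma 8 (at $u$, with $B=A$ and $\delta=\eta=0$) and solidity give

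$$[u,b]-q(b)\le\frac{\theta|b|}{2C}+\frac{R_0^2}2,\qquad [v,b]-q(b)\le C-\frac{|b|}C.$$

Hence $u'=(1-\theta)u+\theta v$ satisfies $[u',b]-q(b)<0$ when $|b|>R$. Therefore $\mathcal F_A(u')=\mathcal F_A^R(u')\le\mathcal F_A^R(u)+\theta C$. ■

**Proposition 10** *Suppose maximal monotone sets $A_k\ni0$ converge boundedly to $A$, and $\operatorname{int}\operatorname{dom}\mathcal F_A\ne\emptyset$. Then, for some $C$, all but finitely many $A_k$ are $C$-solid. Moreover $\mathcal F_{A_k}\to\mathcal F_A$ and $\mathcal P_{A_k}\to\mathcal P_A$ boundedly.*

**Proof.** The first assertion follows from Lemmas 5(4) and 9(1), and we may assume that $A$ is $C$-solid too. Fix $r>0$ and $\varepsilon\in(0,1)$. Take $R$ from Lemma 9(2) for $r+1$ and $\varepsilon$, and put $\eta=\varepsilon/(r+R+1)$.

Let $(B,B')$ be $(A,A_k)$ or $(A_k,A)$. For large $k$ we have $B\cap R\mathbb B\subseteq B'+\eta\mathbb B$, and so $\mathcal F_B^R\le\mathcal F_{B'}+\varepsilon$ on $r\mathbb B$. If $|u|\le r$ and $\mathcal F_{B'}(u)\le\alpha\le r$, then Lemma 9(2) gives $u'\in u+\varepsilon\mathbb B$ with $\mathcal F_B(u')\le\alpha+2\varepsilon$. Thus $\mathcal F_{A_k}\to\mathcal F_A$ boundedly. Now take conjugates. ■

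Solidity can be checked on the tangent cone. By a *null line* we mean a set $\mathbf Rd$ with $d\ne0$ and $q(d)=0$.

**Proposition 11** *Let $K=T_M(z)$.*

1. *If $M$ is strongly proto-differentiable at $z$, then it is solid at $z$ if and only if $\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset$.*
2. *If $\dim X<\infty$ and $K$ contains no null line, then $M$ is solid at $z$.*

**Proof.** Part 1 follows from Lemma 9(1), applied in both directions.

Suppose part 2 fails. Choose $t_k\downarrow0$ so that $M_{t_k}$ is not $k$-solid and $M_{t_k}\to A\subseteq K$. By Proposition 10 the convex set $\operatorname{dom}\mathcal F_A\ni0$ has empty interior, so some $[d,\cdot]$ with $d\ne0$ vanishes on it. In particular $[d,\cdot]$ vanishes on $A$, so $\mathcal F_A(sd)=\mathcal F_A(0)=0$ for all real $s$. Thus $d\in\operatorname{dom}\mathcal F_A$, which gives $q(d)=0$. Now $\mathcal F_A(sd)=q(sd)$, so $\mathbf Rd\subseteq A$, a contradiction. ■

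**Theorem 12** *Suppose $X$ is reflexive and the maximal monotone set $M$ is solid at $z\in M$. Let $K=T_M(z)$.*

1. *We have $\mathcal F''_+=(\mathcal P''_-)^*=\mathcal G$, and (N) holds. If $\dim X<\infty$, then $\mathcal F''_+=\mathcal F_K$.*
2. *If $M$ is Mosco proto-differentiable at $z$, then (D) holds.*
3. *$M$ is strongly proto-differentiable at $z$ if and only if $\mathcal F_t$, or equivalently $\mathcal P_t$, converges boundedly. The limits are then $\mathcal F_K$ and $\mathcal P_K$.*

**Proof.** Suppose $\mathcal G(v)<\infty$, and apply Lemma 9(2) with $r=|v|+\mathcal G(v)+1$. For small $t$ it gives

$$\inf_{v+\varepsilon\mathbb B}\mathcal F_t\le\mathcal F^R_{M_t}(v)+\varepsilon.$$

Hence $\mathcal F''_+\le\mathcal G$, and parts 1 and 2 follow from Proposition 6.

The forward implication of part 3 follows from Propositions 10 and 11. The converse is a uniform version of an argument in [9]. Suppose $\mathcal F_t$ converges boundedly, and fix $R$ and $\varepsilon\in(0,1)$. For all small $s,t$ and all $a\in M_t\cap R\mathbb B$, there is $a'\in a+\varepsilon\mathbb B$ with $\mathcal F_s(a')\le q(a)+\varepsilon$. By Lemma 5(2),

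$$d(a,M_s)\le\varepsilon+\sqrt{2\varepsilon(R+2)}.$$

Thus $(M_t)$ is Cauchy for the Attouch–Wets metric. This metric is complete on the nonempty closed subsets of a Banach space [3, Section 3.1]. ■

**Example 13** Part 2 applies to operators outside the hypothesis of [7]. Let $Tx=\phi\circ x$ on $L^2(0,1)$, where $\phi$ is $C^1$ and not linear, $\phi(0)=0$, and $\phi'$ lies between two positive constants. Then $q\ge\eta|\cdot|^2$ on $M=\operatorname{Graph}T$ for some $\eta>0$. So $\mathcal F_t\le|\cdot|^2/(4\eta)$, and $M$ is solid at $0$.

If $(h_t)$ is bounded in $L^2$, then $\phi(th_t)/t-\phi'(0)h_t=\epsilon_th_t$, where $\epsilon_t$ is uniformly bounded and tends to $0$ in measure. This remainder is weakly null, and is norm null when $h_t$ is fixed. So $M$ is Mosco proto-differentiable at $0$. It is not strongly proto-differentiable: consider $x=s\mathbf 1_{(0,\varepsilon)}$ with $\phi(s)\ne\phi'(0)s$ and $\varepsilon\downarrow0$.

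## 4 The Tangent Cones that Force the Formulas

In this section $K$ is a maximal monotone cone. Since $r[w,d]\le\mathcal F_K(w)+r^2q(d)$ for all $r>0$ and $d\in K$, we have

$$[w,d]\le2\sqrt{\mathcal F_K(w)\,q(d)}\qquad(w\in\operatorname{dom}\mathcal F_K,\ d\in K). \tag{4}$$

**Lemma 14** *Suppose $\operatorname{int}\operatorname{dom}\mathcal F_K=\emptyset$, $u\in\operatorname{dom}\mathcal F_K$ and $\eta>0$. Then $0$ lies in the closed convex hull of*

$$D_\eta=\{d\in K\mid |d|=1,\ q(d)\le\eta,\ |[u,d]|\le\eta\}.$$

**Proof.** Otherwise there is $v$ with $[v,\cdot]\le-1$ on $D_\eta$. Put $N=(|v|+1)/\eta$ and $v'=v+Nu$. By (4) there is $\eta'\in(0,\eta]$ such that every unit $d\in K$ with $q(d)\le\eta'$ satisfies $[u,d]\le\min\{\eta,1/(2N)\}$. Such a $d$ either lies in $D_\eta$ or has $[u,d]<-\eta$. In both cases $[v',d]\le-\frac12$.

For $|w-v'|\le\frac12$, only unit directions with $q(d)>\eta'$ therefore contribute positively to $\mathcal F_K(w)$. Hence $\mathcal F_K(w)\le|w|^2/(4\eta')$, a contradiction. ■

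**Lemma 15** *Suppose $\operatorname{int}\operatorname{dom}\mathcal F_K=\emptyset$ and $u\in\operatorname{dom}\mathcal F_K$. Then there is a maximal monotone set $M$, strongly proto-differentiable at $0$ with $T_M(0)=K$, for which $\mathcal P''_-(u)\le\mathcal F_K(u)$.*

**Proof.** Given $\varepsilon>0$, we first construct a finite monotone set $G$ with

$$d(u,\operatorname{co}G)\le\varepsilon,\qquad q(p)\le\mathcal F_K(u)+\varepsilon,\qquad q(p-b)\ge\varepsilon(\tfrac14-|b|^2) \tag{5}$$

for all $p\in G$ and $b\in K$.

Put $\kappa=\mathcal F_K(u)-q(u)+\varepsilon/2>0$. For large $s$ let $\tau=\kappa/s^2$. By Lemma 14 choose a finite set $D\subseteq D_{s^{-4}}$ with $d(0,\operatorname{co}D)\le s^{-2}$. Let $J$ and $J_*$ be selections of the duality maps of $X$ and $X^*$, and define

$$\Psi(x,x^*)=(x+\tau J_*y^*,\,y^*),\qquad y^*=x^*+\tau Jx.$$

The map $\Psi$ adds a monotone map in each variable in turn, so it preserves monotone sets. For $w=(x,x^*)$ and $\sigma=|(x,y^*)|$,

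$$q(\Psi w)=q(w)+\tau\sigma^2,\qquad|\Psi w-w|=\tau\sigma,\qquad\big|\sigma-|w|\big|\le\tau|w|.$$

Uniformly in $d\in D$ and $b\in K$, this gives

$$\Psi(sd)=sd+O(1/s),\qquad q(\Psi(sd))=\kappa+O(1/s),$$

$$[u,\Psi(sd)]=O(1/s),\qquad[b,\Psi(sd)]\le O(1/s)|b|,$$

where the last estimate uses (4). Let $G=u+\Psi(sD)$. Since $q(u-b)\ge q(u)-\mathcal F_K(u)$, each $p\in G$ satisfies

$$q(p)=\mathcal F_K(u)+\varepsilon/2+O(1/s),\qquad q(p-b)\ge\varepsilon/2-O(1/s)(1+|b|).$$

Also $d(u,\operatorname{co}G)=O(1/s)$. So (5) holds for large $s$.

Now let $G_k$ satisfy (5) with $\varepsilon=1/k$. Taking $b=0$ shows that $q>0$ on $G_k$. As the sets are finite, we can choose $t_k\downarrow0$ inductively so that $S=\bigcup_kt_kG_k$ is monotone. Put

$$\omega(b)=\sup_k\tfrac1k\big(|b|^2-\tfrac14t_k^2\big)_+ .$$

Then $\omega(0)=0$ and $\omega(b)=o(|b|^2)$ as $b\to0$. By (5), $q(p-b)\ge-\omega(b)$ for $p\in S$ and $b\in K$.

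Lemma 4 therefore applies to $\varphi=\min(q+\delta_S,\ q+\omega+\delta_K)$. It gives a maximal monotone set $M$ with $\mathcal F_M\le\varphi$, so $M\supseteq S\cup\{0\}$. By Lemma 5(2), $d(b,M)\le\sqrt{2\omega(b)}=o(|b|)$ for $b\in K$. Together with Lemma 5(3), this shows that $M_t\to K$ boundedly. Finally $G_k\subseteq M_{t_k}$, so $\mathcal P_{t_k}\le\mathcal F_K(u)+1/k$ on $\operatorname{co}G_k$. ■

**Theorem 16** *Let $X$ be reflexive and $K\subseteq E$ a maximal monotone cone. Consider all maximal monotone sets that are strongly proto-differentiable at $0$ with tangent cone $K$.*

1. *All of them satisfy (D) if and only if $\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset$ or $\mathcal F_K=\mathcal P_K$.*
2. *All of them satisfy (N) if and only if $\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset$ or $\operatorname{dom}\mathcal F_K\subseteq\overline{\operatorname{co}}K$.*

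**Proof.** If the interior is nonempty, use Proposition 11 and Theorem 12. Assume that it is empty.

1. If $\mathcal F_K=\mathcal P_K$, then (D) follows from Proposition 6(3). Otherwise apply Lemma 15 at a point $u$ with $\mathcal F_K(u)<\mathcal P_K(u)$.

2. Suppose $\operatorname{dom}\mathcal F_K\subseteq\overline{\operatorname{co}}K$ and $v\in K^\circ$. Then $\mathcal F''_+(v)\le\mathcal P_K(v)=\mathcal F_K^*(v)\le0$, and (N) follows from Proposition 6. Otherwise take $u\in\operatorname{dom}\mathcal F_K\setminus\overline{\operatorname{co}}K$. By separation and scaling there is $v\in K^\circ$ with $[v,u]>\mathcal F_K(u)$. For the set $M$ of Lemma 15, $v\notin\partial\mathcal P''_-(0)$. ■

**Corollary 17** *If $K$ is the graph of a monotone $n\times n$ matrix $B$, then each criterion in Theorem 16 holds exactly when $B+B^\top$ is positive definite or zero.*

**Proof.** If $B+B^\top$ is positive definite, then $\mathcal F_K$ is finite. Otherwise $K$ contains a null line $\mathbf Rd$, and $[d,\cdot]$ vanishes on $\operatorname{dom}\mathcal F_K$. Each remaining alternative implies $K^\circ\subseteq\operatorname{dom}\mathcal F_K\subseteq K$. By dimension $K^\circ=K$, so $B$ is skew. Conversely, a skew $B$ has $\mathcal F_K=\delta_K=\mathcal P_K$. ■

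## 5 A Covering Lemma for Convex Functions

By Corollary 17, a singular nonzero Hessian does not decide (D) or (N). For subdifferentials we shall decide them by averaging the Hessian over long thin ellipsoids adapted to the function.

Let $g:\mathbf R^n\to\mathbf R$ be convex, let $U$ be the open Euclidean unit ball, and write

$$\Delta g(c;e)=g(c+e)+g(c-e)-2g(c).$$

This is an even convex function of $e$ which vanishes at $0$. For an integer $m\ge1$, let $\mathcal E_m$ be the family of open ellipsoids $B=c+\Gamma U$ for which there are a *height* $h>0$ and an affine function $\ell$ with

$$|g-\ell|\le h\ \text{ on }c+(1+\tfrac1m)\Gamma U,\qquad\Delta g(c;\Gamma y)\ge h/m\ \text{ for }|y|=m. \tag{6}$$

The second inequality then holds for all $|y|\ge m$. With $\sup\emptyset=0$, put

$$\mathcal M_m\psi(p)=\sup\Big\{\frac1{\operatorname{vol}B}\int_B|\psi|\ \Big|\ p\in B\in\mathcal E_m\Big\}.$$

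**Lemma 18** *For $\psi\in L^1(\mathbf R^n)$ and $\lambda>0$, we have $\operatorname{vol}\{\mathcal M_m\psi>\lambda\}\le(29m^3)^n\|\psi\|_1/\lambda$.*

**Proof.** Suppose $B=c+\Gamma U$ and $B'=c'+\Gamma'U$ in $\mathcal E_m$ have a common point $w$ and heights $h'\le h$. Let $e\in m^{-1}\Gamma'U$. By (6), both $\Delta g(w;e)$ and $\Delta g(c;w-c)$ are at most $4h$. Since $c\pm e/2$ is the midpoint of $w\pm e$ and $2c-w$,

$$\Delta g(c;e/2)\le\tfrac12\Delta g(w;e)+\Delta g(c;w-c)\le6h.$$

Hence $\Delta g(c;e/(14m))<h/m$, which forces $e\in14m^2\Gamma U$. Thus $\Gamma'U\subseteq14m^3\Gamma U$, and $B'\subseteq c+29m^3\Gamma U$.

Cover a compact subset of the open set $\{\mathcal M_m\psi>\lambda\}$ by finitely many members of $\mathcal E_m$ on which the mean of $|\psi|$ exceeds $\lambda$. Select a disjoint subfamily greedily, in order of decreasing height. The selected ellipsoids have total volume at most $\|\psi\|_1/\lambda$, and their $29m^3$-fold dilates cover the compact set. ■

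The ellipsoids that we need may shrink to a face rather than to a point. The next lemma allows for this.

**Lemma 19** *Let $\psi\in L^1_{\rm loc}(\mathbf R^n)$. Almost every $p$ has the following property. Suppose $B\ni0$ is an open ellipsoid, $\Lambda_j$ are invertible matrices converging to a matrix $\Lambda$, and $p+\Lambda_jB\in\mathcal E_m$ for some $m$ and all large $j$. Then*

$$\int\psi(p+\Lambda_jy)\,\partial_e\chi(y)\,dy\to0\qquad(\chi\in C_c^\infty(B),\ e\in\ker\Lambda).$$

**Proof.** The sets $p+\Lambda_jB$ are uniformly bounded. By considering countably many truncations, we may assume $\psi\in L^1$. Choose continuous compactly supported $\psi_k$ with $\|\psi-\psi_k\|_1\le4^{-k}$. By Lemma 18 and the Borel–Cantelli lemma, for almost every $p$ we have $\mathcal M_m(\psi-\psi_k)(p)\to0$ for every $m$.

With $\psi_k$ in place of $\psi$, the integral tends to $\int\psi_k(p+\Lambda y)\partial_e\chi(y)\,dy$, which is $0$ because $\Lambda e=0$. For large $j$ the replacement changes the integral by at most $\|\partial_e\chi\|_\infty\operatorname{vol}(B)\,\mathcal M_m(\psi-\psi_k)(p)$. ■

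## 6 The Normal Cone Formula at Almost Every Point

Let $f:\mathbf R^n\to(-\infty,+\infty]$ be proper, closed and convex, and let $M=\operatorname{Graph}\partial f$. We call $f$ twice differentiable at $x$ if it has a second order Taylor expansion there. By Alexandrov's theorem this holds almost everywhere in $\operatorname{int}\operatorname{dom}f$ [13, Theorem 13.51]. By Attouch's theorem, it holds with gradient $x^*$ and Hessian $H$ if and only if $M$ is strongly proto-differentiable at $(x,x^*)$ with tangent cone $\operatorname{Graph}H$.

The *relatively open face* $Q(x)$ is the set of $y$ such that, for some $\theta>0$, the function $f$ is finite and affine on

$$\{x+r(y-x)\mid-\theta\le r\le1+\theta\}.$$

It contains $x$, and it equals $\{x\}$ if $f$ is strictly convex on $\operatorname{int}\operatorname{dom}f$ and $x$ lies in that set.

**Lemma 20** *If $f$ is differentiable at $x$ and $y\in Q(x)$, then at $z=(x,\nabla f(x))$ we have $\partial\mathcal P''_-(0)\subseteq T_M(y,\nabla f(x))^\circ$.*

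**Proof.** Translate so that $z=0$, and put $s=(y,0)$. Then $q(s)=0$, and $-\theta s$, $s$ and $(1+\theta)s$ lie in $M$. Let $a_k=s+t_ku_k\in M$, with $t_k\downarrow0$ and $u_k\to u$. The inequality $q(a_k-(1+\theta)s)\ge0$ gives $\theta[s,u_k]\le t_kq(u_k)$. With $\lambda=\theta/(1+\theta)$ it follows that

$$\lambda q(a_k)\le t_k^2q(u_k),\qquad\lambda a_k+(1-\lambda)(-\theta s)=t_k\lambda u_k.$$

Hence $\mathcal P''_-(\lambda u)\le q(u)$. So each $v\in\partial\mathcal P''_-(0)$ satisfies $\lambda[v,u]\le q(u)$ on the cone $T_M(s)$. By homogeneity $[v,u]\le0$ there. ■

**Theorem 21** *Let $f$ be a proper closed convex function on $\mathbf R^n$ and $M=\operatorname{Graph}\partial f$. For Lebesgue almost every $x\in\operatorname{int}\operatorname{dom}f$, the epi-derivatives at $z=(x,\nabla f(x))$ satisfy*

$$\{\mathcal F''_+\le0\}=\partial\mathcal P''_-(0)=\bigcap_{y\in Q(x)}T_M(y,\nabla f(x))^\circ. \tag{7}$$

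**Proof.** By Proposition 6(2) and Lemma 20, we need only show that the intersection lies in $\partial\mathcal P''_-(0)$.

*Step 1: choice of the point.* After a rotation and subtraction of a linear function, $f(x',x'')=f_0(x')$, where $f_0$ is affine on no line. The graph is then a product with $\mathbf R^k\times\{0\}$, and every set in (7) splits off this same factor. So we may assume that $f$ is affine on no line.

Let $g(p)=\min_\xi\{f(\xi)+\frac12|p-\xi|^2\}$ be the Moreau envelope. Its gradient is Lipschitz, and

$$M=\{(p-\nabla g(p),\nabla g(p))\mid p\in\mathbf R^n\}.$$

Apply Lemma 19, for this $g$, to the entries of the bounded function $\nabla^2g$. The image of the exceptional set under the Lipschitz map $I-\nabla g$ is null. Take $x$ outside that image, with $f$ twice differentiable at $x$, and let $H$ be the Hessian. Then $p=x+\nabla f(x)$ has the property in Lemma 19.

Normalise so that $x=0$, $f(0)=0$ and $\nabla f(0)=0$. This translates $g$ and adds an affine function to it, and now $p=0$. We have $0\le g\le f$ and $g\le\frac12|\cdot|^2$. The functions $f$ and $g$ have the same zero set $Z$.

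An element of the intersection in (7) lies in $(\operatorname{Graph}H)^\circ$, so it has the form $(v,-Hv)$. Fix it, and put $w=v+Hv$. Suppose

$$t_j\downarrow0,\qquad(\xi_j,\xi_j^*)\to(\xi,\xi^*),\qquad\mathcal P_{t_j}(\xi_j,\xi_j^*)\le C. \tag{8}$$

Since $\mathcal P''_-\ge0$, it suffices to prove that $\langle v,\xi^*\rangle=\langle Hv,\xi\rangle$. We pass to subsequences freely.

*Step 2: an anisotropic limit.* The set $Z\cap(-Z)$ contains no line, so it is bounded. Hence

$$S_j=\{y\mid g(y)+g(-y)\le t_j^2\}$$

is a decreasing sequence of compact symmetric convex sets, with $S_j\supseteq t_j\mathbb B$. By John's ellipsoid theorem there are symmetric positive definite matrices $\Lambda_j$ with

$$\Lambda_j\mathbb B\subseteq S_j\subseteq\sqrt n\,\Lambda_j\mathbb B.$$

Put $L_j=t_j\Lambda_j^{-1}$. Both sequences are bounded, so we may assume $\Lambda_j\to\Lambda$ and $L_j\to L$. Then $\Lambda L=0$. Define

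$$g_j(y)=t_j^{-2}g(\Lambda_jy),\qquad f_j(y)=t_j^{-2}f(\Lambda_jy).$$

We may assume that $g_j$ epi-converges to a closed convex function $G\ge0$. It satisfies $G(0)=0$, $G\le1$ on $\mathbb B$, and $G(L\zeta)\le\frac12|\zeta|^2$. So $\Omega=\operatorname{int}\operatorname{dom}G$ contains $0$ and is invariant under translation by $\operatorname{ran}L$. On $\Omega$ the convergence is locally uniform.

The function $G$ is affine on no line. Otherwise, being nonnegative, it would be invariant in some direction $d$ with $|d|>\sqrt n$. Then $\pm d\in\Omega$ and $G(\pm d)=0$, contrary to $g_j(d)+g_j(-d)>1$. In particular $\operatorname{int}\operatorname{dom}G^*\ne\emptyset$.

*Step 3: $G$ is quadratic in the direction $Lw$.* The convex set $\Omega$ is covered by open ellipsoids $B=c+\Gamma U$ with $0\in B$ and $\overline B\subseteq\Omega$. We claim that for each of them there is $m$ with $\Lambda_jB\in\mathcal E_m$ for all large $j$.

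Choose $m_0$ and $h>0$ so that $0\le g_j\le h$ on $c+(1+1/m_0)\Gamma U$ for large $j$. This gives the first condition in (6) for all $m\ge m_0$, with height $ht_j^2$. If the claim failed, there would be $j_m\to\infty$ and unit vectors $e_m$ with $\Delta g_{j_m}(c;m\Gamma e_m)<h/m$. Let $e$ be a cluster point of $(e_m)$. Epi-convergence and $g_j(c)\to G(c)$ give $\Delta G(c;r\Gamma e)=0$ for every $r>0$. Then $G$ is affine on a line, which is impossible.

We have $\partial^2_{L_jw}g_j(y)=\langle\nabla^2g(\Lambda_jy)w,w\rangle$. For $\chi\in C_c^\infty(B)$ and $e\in\ker\Lambda$, Lemma 19 therefore gives

$$\int G\,\partial^2_{Lw}\partial_e\chi=\lim_j\int\langle\nabla^2g(\Lambda_jy)w,w\rangle\,\partial_e\chi(y)\,dy=0.$$

Thus $\partial_e\partial^2_{Lw}G=0$ on $\Omega$, as a distribution, for every $e\in\ker\Lambda$. In particular this holds for $e=Lw$. Since $G$ is continuous on $\Omega$, there are continuous functions $\gamma,\alpha$ with

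$$G(y+rLw)=G(y)+r\gamma(y)+\tfrac12r^2\alpha(y)\qquad(y\in\Omega,\ r\in\mathbf R). \tag{9}$$

As $\partial_e\alpha=0$ for $e\in\ker\Lambda$ and $\Omega$ is convex, $\alpha(y)$ depends only on $\Lambda y$.

*Step 4: $\alpha$ is constant.* For $y\in\Omega$ we have $g(\Lambda_jy)=t_j^2g_j(y)\to0$. Hence $\Lambda\Omega\subseteq Z$. Fix $y\in\Omega$ and put $s=\Lambda y$. For some $\theta\in(0,1)$, both $-\theta s$ and $(1+\theta)s$ lie in $Z$. So $s\in Q(0)$.

Since $\theta s\in S_j$, the sequence $\Lambda_j^{-1}s$ is bounded. Within this step, pass to a subsequence along which it converges to $\tilde y$. Then $\Lambda\tilde y=s$ and $G(\tilde y)=G((1+\theta)\tilde y)=0$. Thus $\tilde y\in\Omega$ and $\alpha(\tilde y)=\alpha(y)$. Also $\gamma(\tilde y)=0$, because $G\ge0$. By (9),

$$t_j^{-2}g(s+t_jrw)=g_j(\Lambda_j^{-1}s+rL_jw)\to\tfrac12\alpha(y)r^2.$$

These functions are convex in $r$, so their derivatives converge too.

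Fix $r$. The sequence $\nabla g(s+t_jrw)/t_j$ is bounded, since $\nabla g(s)=0$. Any cluster point $\zeta^*$ of it satisfies

$$\langle w,\zeta^*\rangle=\alpha(y)r,\qquad(rw-\zeta^*,\zeta^*)\in T_M(s,0).$$

As $(v,-Hv)\in T_M(s,0)^\circ$, we get $\langle v,\zeta^*\rangle\le\langle Hv,rw-\zeta^*\rangle$. That is, $\alpha(y)r\le r\langle Hv,w\rangle$. Taking $r=\pm1$ gives $\alpha(y)=\langle Hv,w\rangle$.

*Step 5: a linear relation on the graph of $\partial G$.* By (9) and Step 4, $G+r\gamma$ is convex on $\Omega$ for every real $r$. So $\gamma$ is affine. As $\gamma(0)=0$, we may write $\gamma=\langle b,\cdot\rangle$. The Taylor expansion of $f$ gives

$$G(L\zeta)=\lim_jt_j^{-2}g(t_j\zeta)=\tfrac12\langle H(I+H)^{-1}\zeta,\zeta\rangle.$$

Comparing with (9) at $y=L\zeta$ yields $Lb=H(I+H)^{-1}w=Hv$.

For fixed $r$, both sides of (9) are now closed convex functions of $y\in\mathbf R^n$ whose domains have interior $\Omega$. Hence they agree everywhere. The subgradient inequality in the directions $\pm Lw$ then gives

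$$\langle Lw,y^*\rangle=\langle b,y\rangle\qquad\text{whenever }y^*\in\partial G(y). \tag{10}$$

*Step 6: return to the Penot function.* The linear map $(\zeta,\zeta^*)\mapsto(L_j\zeta,L_j^{-1}\zeta^*)$ preserves $q$ and carries $M_{t_j}$ onto

$$A_j=\operatorname{Graph}\partial f_j=\{(y-L_j^2y^*,y^*)\mid y^*=\nabla g_j(y)\}.$$

By Attouch's theorem, $A_j$ converges to $A=\{(y-L^2y^*,y^*)\mid y^*\in\partial G(y)\}$. By (10) and $Lb=Hv$, the set $A$ lies in the subspace

$$W=\{(y,y^*)\mid\langle v,Ly^*\rangle=\langle b,y\rangle\}.$$

Hence $\operatorname{dom}\mathcal P_A\subseteq W$.

We check that Proposition 10 applies. For $y\in\mathbb B$,

$$\min_\zeta\{f_j(y-L_j\zeta)+\tfrac12|\zeta|^2\}=g_j(y)\le1.$$

The minimiser has $|\zeta|\le\sqrt2$. By convexity and the Taylor expansion of $f$, for large $j$,

$$f_j(y/2)\le\tfrac12+\tfrac12t_j^{-2}f(t_j\zeta)\le C', \tag{11}$$

with $C'$ independent of $j$ and $y$. Also $f_j^*\le g_j^*$, and $g_j^*\to G^*$ on $\operatorname{int}\operatorname{dom}G^*$. By (3) and $\mathcal F_A\le\liminf_j\mathcal F_{A_j}$, the function $\mathcal F_A$ is finite on $\frac12\mathbb B\times\operatorname{int}\operatorname{dom}G^*$. So $\mathcal P_{A_j}$ epi-converges to $\mathcal P_A$.

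Finally put $y_j^*=L_j^{-1}\xi_j^*$. By (8), $\mathcal P_{A_j}(L_j\xi_j,y_j^*)\le C$. By (3) and (11), $\frac12|y_j^*|-C'\le f_j^*(y_j^*)\le C$. We may therefore assume $y_j^*\to y^*$, and then $Ly^*=\xi^*$. Epi-convergence gives $(L\xi,y^*)\in\operatorname{dom}\mathcal P_A\subseteq W$. Consequently

$$\langle v,\xi^*\rangle=\langle b,L\xi\rangle=\langle Hv,\xi\rangle.\qquad■$$

**Corollary 22** *Let $f$ be a proper closed convex function on $\mathbf R^n$. For almost every $x\in\operatorname{int}\operatorname{dom}f$, the following are equivalent at $z=(x,\nabla f(x))$:*

1. *(D) holds;*
2. *(N) holds;*
3. *$f$ is twice differentiable at every point of $Q(x)$, with the same Hessian.*

*In particular, (D) and (N) hold at almost every such $x$ if $f$ is strictly convex on $\operatorname{int}\operatorname{dom}f$.*

**Proof.** Take $x$ as in the proof of Theorem 21, and let $K=\operatorname{Graph}H$. Statement 1 implies statement 2 by Proposition 6. If statement 2 holds, then $\partial\mathcal P''_-(0)$ is the subspace $K^\circ$, so $\operatorname{dom}\mathcal P''_-\subseteq K$. Hence $\mathcal P''_-\ge q+\delta_K\ge\mathcal P_K\ge\mathcal P''_+$, which is statement 1.

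By (7), statement 2 says that $T_M(y,\nabla f(x))\subseteq K$ for all $y\in Q(x)$. Every subsequential limit of the magnifications of $M$ at such a point is maximal monotone. So this inclusion holds exactly when all these limits equal $K$. That is statement 3. ■

**Remark 23** Example 2 shows that strict convexity cannot be dropped from the last assertion: there $Q(x)$ is a ray along which the Hessian varies, for every $x\ne0$. Example 3 shows that the assertion does not extend to strictly monotone operators.

The exceptional set in Theorem 21 can be nonempty even among points of twice differentiability. Take

$$f(x_1,x_2)=\tfrac12(x_1+x_2^2)_+^2+\tfrac12(-x_1)_+^2.$$

Then $Q(0)=\{0\}$ and the Hessian at $0$ is $\operatorname{diag}(1,0)$. Averaging the points of the graph over $(0,\pm s)$, where $\nabla f=(s^2,\pm2s^3)$, gives $\mathcal P_t((0,0),(1,0))\le2$ for all $t>0$. So (7) fails at $0$.

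## 7 Conclusion

The second derivatives of the Fitzpatrick and Penot functions depend on more than the tangent cone. In a reflexive space, solidity removes the contribution of distant points, and the normal cone formula then needs no proto-differentiability. For subdifferentials on $\mathbf R^n$, at almost every point, the only obstruction to the formulas is variation of the Hessian along a face. When that obstruction is present, we have identified the zero set of $\mathcal F''_+$ but not its other values.

**Question:** For every convex $f:\mathbf R^n\to\mathbf R$, is the Fitzpatrick function of $\partial f$ twice epi-differentiable at $(x,\nabla f(x))$ for almost every $x$?
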